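\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde O}

\title{Sharp Finite-System Throughput of Hyper-Scalable Load Balancing with a Strict Queue Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher that must guarantee every admitted job a queue position of at most $K$ can only admit jobs as fast as it learns of service completions. Van der Boor, Borst and van Leeuwaarden showed that $\delta$ probes per server per time unit allow a throughput of at most $\lambda^*(\delta,K)$, and that this bound is approached as the number of servers $N$ grows. Their scheme falls short of it by order $N^{-1/2}$ at critical load, where the arrival rate per server equals $\lambda^*$, and by order $N^{-1}$ in overload.

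We determine the smallest possible shortfall for identical exponential servers, Poisson arrivals, a long-run average message budget, and instantaneous probes that may be triggered by arrivals. At critical load with $K\ge3$ it equals $(c_K+o(1))N^{-2K/(K+2)}$, where $c_K$ is an explicit multiple of the lowest Dirichlet eigenvalue of $-d^2/dx^2+x^K$ on the half-line. It has exact order $N^{-1}$ at critical load with $K\le2$, and exact order $N^{-2}$ in overload for every $K$. In each case we prove a stronger universal upper bound on the throughput and construct a cyclic probing scheme that matches it.
\end{abstract}

\section{Introduction}
In a large parallel-server system, queue length information is a scarce resource. When jobs are small and numerous, the dispatcher may be unable to afford even one message per job. If it must also guarantee a short queue to each job that it admits, then the message budget limits the throughput.

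Van der Boor, Borst and van Leeuwaarden~\cite{BBL21} identified this limit. For a queue limit $K$ and a message rate $\delta$ per server, they proved that no dispatcher-driven algorithm has throughput above
\[
\lambda^*=\lambda^*(\delta,K)=\delta M(1/\delta),\qquad M(t)=\E\min\{K,\mathrm{Poisson}(t)\}.
\]
They also gave a scheme whose throughput at arrival rate $\lambda$ per server tends to $\min\{\lambda,\lambda^*\}$ as the number of servers $N$ grows.

Their bound does not depend on $N$. It therefore leaves open how much of the loss in a finite system is unavoidable, and it cannot rank algorithms with the same limit. We settle this question by improving both the bound and the scheme until they match.

\paragraph{Model set-up}
We use the model of~\cite{BBL21} with $N$ identical servers, initially empty. Service times are exponential with unit mean. Jobs arrive in a Poisson stream of rate $\lambda N$, and each is assigned or blocked on arrival. The dispatcher has unlimited memory and may randomize. It observes a server only by probing it, which costs one message and returns the queue length instantly. As in the Join-the-Shortest-Queue (JSQ) policy and its variants, probes may be made when a job arrives, before that job is assigned. Servers may pause according to any non-anticipating rule based on their own history and the dispatcher's information. Our schemes only use pauses on a fixed timetable.

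The \emph{count} of a server is its last reported queue length plus the number of jobs sent to it since. Enforcing the queue limit with certainty means that jobs only go to servers with count below $K$. In the terminology of~\cite{BBL21}, a server with count $K-j$ provides the dispatcher with $j$ \emph{passes}.

The \emph{throughput} and the \emph{message rate} are the upper limits, as $t\to\infty$, of the expected numbers of admitted jobs and of probes in $[0,t]$, divided by $Nt$. Let $\theta_N$ be the supremum of the throughput over all algorithms with message rate at most $\delta$. The parameters $\lambda$, $\delta$ and $K$ stay fixed as $N\to\infty$.

\paragraph{Main contributions}
The blocking probability of the scheme in~\cite{BBL21} is the Erlang loss formula for $N$ servers and offered load $N\lambda/\lambda^*$. It is exponentially small when $\lambda<\lambda^*$, so we concentrate on $\lambda\ge\lambda^*$. The table shows the shortfall from $\lambda^*$ of that scheme, and the optimal shortfall $\lambda^*-\theta_N$ established here.
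\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Regime & Scheme of~\cite{BBL21} & Optimum\\
\hline
$\lambda>\lambda^*$, any $K$ & $\Theta(N^{-1})$ & $\Theta(N^{-2})$\\
$\lambda=\lambda^*$, $K\le2$ & $\Theta(N^{-1/2})$ & $\Theta(N^{-1})$\\
$\lambda=\lambda^*$, $K\ge3$ & $\Theta(N^{-1/2})$ & $(c_K+o(1))N^{-2K/(K+2)}$\\
\hline
\end{tabular}
\end{center}
The critical case $\lambda=\lambda^*$ arises whenever a given load is to be carried with as few messages as possible. Corollary~\ref{cor} makes this precise for every $\lambda<1$.

\paragraph{Background on load balancing and rate control}
The trade-off between delay, memory and communication was studied by Gamarnik, Tsitsiklis and Zubeldia~\cite{GTZ}. Hyper-scalable schemes, including periodic updating, were introduced in~\cite{BBL19}. Hellemans, Kielanski and Van Houdt~\cite{HKV} analyzed related policies for non-exponential job sizes by the cavity method. These works concern the many-server limit. The closest earlier work is~\cite{BBL21}, from which we take the counting of passes and the use of the concavity of $M$. We are not aware of an earlier finite-system correction to its throughput bound.

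It is known in other settings that small state-dependent changes of a rate can reduce fluctuations at only quadratic cost. This idea underlies the power--delay law of Berry and Gallager~\cite{BG} and the cube-root loss in dynamic pricing of Kim and Randhawa~\cite{KR}. See also~\cite{VBMW}, and Qu and Varma~\cite{QV} for lower bounds over general policies. The link between quadratic drift control and Schr\"odinger eigenvalues is classical as well~\cite{Holland}. We use both ideas. In our problem, however, neither a controlled rate nor a holding cost is given. Both must be extracted from $N$ partially observed queues under an arbitrary probing rule.

\paragraph{Organization of the paper}
Section~\ref{sec:main} states the upper bound and describes the scheme. Section~\ref{sec:loss} derives relations that hold for every algorithm. They are used in Section~\ref{sec:upper} to prove the upper bound and in Section~\ref{sec:scheme} to analyze the scheme. Section~\ref{sec:concl} lists the remaining questions.

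\section{Main results}\label{sec:main}
Put $\tau=1/\delta$, let $Y$ be Poisson with mean $\tau$, and define
\begin{align*}
\beta&=M'(\tau)=\PP(Y<K), & \alpha&=M(\tau)-\tau\beta=K\,\PP(Y>K),\\
\chi&=-M''(\tau)=\PP(Y=K-1), & q&=\PP(Y\ge1).
\end{align*}
Thus $\lambda^*=\alpha\delta+\beta$. Further let
\[
\rho=\frac{\lambda^*+\delta\Var(\min\{K,Y\})}{\alpha\delta^2},\qquad
D=\frac{\chi\delta\rho^2}{2},\qquad
\kappa=\frac{\ee^{-\tau}}{K!\,(\delta q)^{K-1}},
\]
and
\begin{equation}\label{eq:cK}
c_K=\inf\Big\{\int_0^\infty\big(D\psi'^2+\kappa x^K\psi^2\big)\,dx:\ \psi\in H_0^1(0,\infty),\ \int_0^\infty\psi^2\,dx=1\Big\}.
\end{equation}
Rescaling $x$ gives $c_K=D^{K/(K+2)}\kappa^{2/(K+2)}E_K$, where $E_K>0$ is the lowest Dirichlet eigenvalue of $-d^2/dx^2+x^K$ on $(0,\infty)$.

\subsection{Universal upper bound}
\begin{theorem}\label{th:upper}
Fix $\lambda,\delta>0$ and $K\ge1$. There is a constant $c>0$ such that, for all large $N$,
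\begin{enumerate}
\item[(i)] $\theta_N\le\lambda^*-cN^{-2}$;
\item[(ii)] $\theta_N\le\lambda^*-cN^{-1}$ if $\lambda=\lambda^*$ and $K\le2$;
\item[(iii)] $\theta_N\le\lambda^*-(c_K-o(1))N^{-2K/(K+2)}$ if $\lambda=\lambda^*$ and $K\ge3$.
\end{enumerate}
\end{theorem}

The exponent in (iii) has a simple heuristic explanation. Suppose that the dispatcher keeps a reserve of about $L$ passes, at most one per server. Each pass is then held for a time of order $L/N$. Holding it does harm only if the server could have completed $K$ jobs in that time, which costs order $(L/N)^K$. To keep the reserve at this scale, the dispatcher must vary the probing intervals by order $1/L$. Since $M$ is strictly concave, this costs order $L^{-2}$. The two costs balance at $L=N^{K/(K+2)}$.

\subsection{The cyclic scheme}
The scheme alternates breaks of length $2\sqrt N$ with \emph{runs} of length $H=N^3$. It has a filling level $k\in\{K-1,K\}$, an initial reserve $r$, and a due time $d_i$ for the $i$-th probe of a run.

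The breaks only serve to reset the system. In the first half of a break all jobs are blocked and the servers drain. At its midpoint all servers pause and are probed. In the second half, arriving jobs are used to bring the last $r$ servers to $K-1$ jobs and the others to $K$ jobs. If this fails, the next run is aborted at its start. An aborted run admits no further jobs and makes no further probes until its end. At the end of every run all servers are probed.

Measure time from the start of a run. For $i\le N$, server $i$ is probed and resumes work at time $d_i=i\tau/N$. Jobs arriving before time $\tau$ are blocked. After that, probing continues in cyclic order, and each job is handled as follows.
\begin{enumerate}
\item If the server probed last has count below $k$, assign the job to it.
\item Otherwise, if the next probe is due, make that probe and return to rule~1.
\item Otherwise, assign the job to the least recently probed server with count below $K$. Block it if there is no such server.
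\end{enumerate}
The three versions below use a sufficiently small constant $\eta\in(0,\tau/2)$.

\paragraph{Periodic version}
Take $k=K$, $r=0$ and $d_i=i\tau/N$. Abort when a probe is overdue by $\eta$.

\paragraph{On-demand version}
Take $k=K$ and $r=0$, and regard every probe $i>N$ as always due. Abort at the first such probe for which the time since the previous probe of the same server lies outside $[\tau-\eta,\tau+\eta]$.

\paragraph{Feedback version}
This version is for $K\ge3$. It adjusts the probing speed to the total number of passes $X$, through the following function.

\begin{lemma}\label{lem:u}
For every $c'>c_K$ there are $0<x_-<x_+<\infty$ and a smooth function $u$ on $(x_-,x_+)$ such that
\begin{equation}\label{eq:ric}
D\big(u'(x)-u(x)^2\big)+\kappa x^K\le c',
\end{equation}
with $u(x)=-4(x-x_-)^{-2}$ near $x_-$ and $u(x)=4(x_+-x)^{-2}$ near $x_+$.
\end{lemma}

The proof is in Appendix~\ref{app}. Let $x_0$ be a zero of $u$, and put
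\[
L=N^{K/(K+2)},\qquad \ell=\log^2N,\qquad h=\ell^{-3}.
\]
Take $k=K-1$ and $r=\lfloor x_0L\rfloor$. With $x_i$ the value of $X/L$ just before probe $i$, set
\begin{equation}\label{eq:due}
d_{i+1}=d_i+\frac1N\Big(\tau+\frac{\rho\,u(x_i)}{L}\Big),\qquad i\ge N.
\end{equation}
Each job is first blocked outright with probability $b_0/\lambda$, where $b_0=O(L^{-2})$ is a nonnegative parameter. Rules 1--3 apply to the remaining, \emph{retained} jobs. Abort when $X/L$ leaves $[x_-+h,x_+-h]$, when a probe is overdue by $\eta$, or when rule~2 is about to probe a server with count below $K$.

\begin{theorem}\label{th:scheme}
Fix $\lambda,\delta>0$ and $K\ge1$. With suitable parameters, and with lengthened breaks if necessary, the cyclic scheme has message rate at most $\delta$ for all large $N$, and its throughput is at least
\begin{enumerate}
\item[(i)] $\lambda^*-O(N^{-2})$ in the periodic version, if $\lambda>\lambda^*$;
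\item[(ii)] $\lambda^*-O(N^{-1})$ in the on-demand version, if $\lambda=\lambda^*$;
\item[(iii)] $\lambda^*-c''N^{-2K/(K+2)}$ in the feedback version, for any prescribed $c''>c_K$, if $\lambda=\lambda^*$ and $K\ge3$.
\end{enumerate}
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:scheme} give the last column of the table. Their proofs also determine the communication needed to carry a given load.

\begin{corollary}\label{cor}
Fix $\lambda\in(0,1)$ and $K\ge1$, and let $\delta$ solve $\lambda^*(\delta,K)=\lambda$. Consider the infimum of the message rate over all algorithms with throughput at least $\lambda(1-N^{-2})$. It equals $\delta+\Theta(N^{-1})$ if $K\le2$, and
\[
\delta+\big(c_K/\alpha+o(1)\big)N^{-2K/(K+2)}\qquad\text{if }K\ge3.
\]
\end{corollary}

\section{Loss decomposition and balance relations}\label{sec:loss}
Below, the positive constants $c,C$ and the implied constants may depend on $\lambda,\delta,K$ and on fixed auxiliary choices. They do not depend on $N$ or on the algorithm.

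\subsection{Two sources of loss}
Give each server an independent unit-rate Poisson process of \emph{ticks}. A server completes a job at each tick at which it is nonempty and not paused.

A \emph{window} is a time interval $[0,H]$ of deterministic length such that all counts equal the queue lengths at time $0$, all servers are probed at time $H$, and the expected number of probes is finite. Number the probes in the order in which they are made. For probe $i$, let
\begin{itemize}
\item $t_i$ be its time, $I_i$ the interval since the previous probe of the same server (or since time $0$), and $T_i$ the length of $I_i$;
\item $Y_i$ and $V_i$ be the numbers of ticks and of completions of that server in $I_i$;
\item $s_{ij}$, for $1\le j\le K$, be the length of the initial part of $I_i$ in which the count of that server is below $j$.
\end{itemize}
Probe $i$ yields $V_i$ passes. Its \emph{waste} is $W_i=\min\{K,Y_i\}-V_i\ge0$.

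Let $\mathcal G_i$ contain the dispatcher's information just before it receives the reply to probe $i$, together with the history of each server up to its latest earlier probe. Between two probes, the ticks of a server affect nothing outside that server, so they may be sampled only when the second probe is made. Hence $T_i$ and $s_{ij}$ are $\mathcal G_i$-measurable, and the ticks in $I_i$ form a unit-rate Poisson process given $\mathcal G_i$. Put $w_i=\E[W_i\mid\mathcal G_i]$.

\begin{lemma}\label{lem:waste}
For every $j\le K$ we have $w_i\ge\ee^{-T_i}s_{ij}^j/j!$. If the server does not pause in $I_i$, then
\[
w_i\le\ee^{-(T_i-s_{iK})}\frac{s_{iK}^K}{K!}+K\sum_{j<K}s_{ij}^j .
\]
\end{lemma}

\begin{proof}
If there are exactly $j$ ticks in the first $s_{ij}$ time units and none later, then $V_i\le j-1$ and $W_i\ge1$. This gives the lower bound.

Now suppose that there is no pause and $W_i>0$. Then some tick finds the server empty. At the last such tick the count equals the number of completions so far, say $j-1$, and $j\le K$ because $V_i<K$. Thus at least $j$ ticks occur in the first $s_{ij}$ time units. If $j=K$, then moreover $W_i=1$ and the rest of $I_i$ contains no tick. The upper bound follows from $W_i\le K$ and $\PP(\mathrm{Poisson}(s)\ge j)\le s^j/j!$.
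\end{proof}

We write averages over probes and over time as
\[
\av{\xi_i}=\frac1{NH}\,\E\sum_i\xi_i,\qquad \overline{\xi}=\frac1H\,\E\int_0^H\xi(t)\,dt .
\]
Then $\av{T_i}=1$, and $\av1$ is the message rate in the window. Let $b$ be the expected number of blocked jobs divided by $NH$, and define
\[
\phi(T)=\alpha+\beta T-M(T),\qquad g=\av{\phi(T_i)+w_i}.
\]
The number of admitted jobs is $\sum_iV_i+X(0)-X(H)$, where $0\le X\le KN$. Since $\E[V_i\mid\mathcal G_i]=M(T_i)-w_i$, we obtain
\begin{equation}\label{eq:id}
\lambda-b=\lambda^*+\alpha\big(\av1-\delta\big)-g+O(1/H).
\end{equation}
The bound of~\cite{BBL21} corresponds to $g\ge0$. Our task is to find how small $g$ can be.

We have $\phi(\tau)=\phi'(\tau)=0$ and $\phi''(T)=\ee^{-T}T^{K-1}/(K-1)!$, so
\[
c\min\{(T-\tau)^2,|T-\tau|\}\le\phi(T)\le(T-\tau)^2/2.
\]
For $g\le1$ and fixed $\eta>0$, it follows that
\begin{equation}\label{eq:basic}
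\av{(1+T_i)\ind{|T_i-\tau|>\eta}}=O(g),\quad
\av{|T_i-\tau|}=O(\sqrt g),\quad
\av1=\delta+O(\sqrt g).
\end{equation}
Indeed, the first estimate is immediate, and with $\av{T_i}=1$ it gives $\av1=O(1)$. The second then follows by Cauchy--Schwarz, and implies the third. By Lemma~\ref{lem:waste}, H\"older's inequality and~\eqref{eq:basic}, we also have
\begin{equation}\label{eq:X}
\av{s_{ij}}=O(g^{1/j}),\qquad \overline X=N\sum_{j\le K}\av{s_{ij}}=O(Ng^{1/K}).
\end{equation}

\subsection{Balance at critical load}
Let $\lambda=\lambda^*$. Let $a_n(t)$ be the time since server $n$ was last probed (or since time $0$), and define
\[
Z(t)=X(t)+\lambda\sum_{n=1}^N\big(a_n(t)-\tau/2\big).
\]
We let an arrival lower $Z$ by one before any probes that it triggers, and return this unit if the job is blocked. Between events $Z$ grows at rate $\lambda N$. At probe $i$ it jumps by
\begin{equation}\label{eq:jump}
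\Delta_i=V_i-\lambda T_i=\big(\min\{K,Y_i\}-M(T_i)\big)-\alpha\delta(T_i-\tau)-\phi(T_i)-W_i .
\end{equation}

For a scale $1\le L\le N$, put $z=Z/L$, and let $z_i$ be its value just before probe $i$. Let $\omega(t)$ be the oscillation of $z$ on $[t-2\tau,t+2\tau]\cap[0,H]$, including the intermediate values at simultaneous events. Finally put
\[
\Gamma=g+b+\frac1H,\qquad \varepsilon=\frac{\sqrt N}{L}+\frac{N\sqrt\Gamma}{L}+L\Gamma .
\]

\begin{lemma}\label{lem:bal}
Suppose that $\lambda=\lambda^*$ and $\Gamma\le1$. Then
\begin{enumerate}
\item[(a)] $\overline\omega=O(\varepsilon)$;
\item[(b)] $\av{p(z_i)}=\delta\,\overline{p(z)}+O(\varepsilon)$, uniformly over $1$-Lipschitz $p$ with $|p|\le1$;
\item[(c)] $\av{L(T_i-\tau)v(z_i)}=\frac12\rho\delta\,\overline{v'(z)}+O(\varepsilon)$, uniformly over $v\in C^2$ with $|v|,|v'|,|v''|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The compensated arrival process is a martingale, and the first terms on the right of~\eqref{eq:jump} are bounded martingale differences. By Doob's inequality and $\av1=O(1)$, each contributes $O(\sqrt N)$ to $L\overline\omega$. The other terms of~\eqref{eq:jump} and the blocked jobs contribute $O(N(\sqrt g+g+b))$, by~\eqref{eq:basic}.

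(b) The intervals of each server partition $[0,H]$, so $\overline{p(z)}=\av{\int_{I_i}p(z(t))\,dt}$. If $T_i\le2\tau$ and $t\in I_i$, then $|p(z(t))-p(z_i)|\le\omega(t)$. By~\eqref{eq:basic},
\[
\overline{p(z)}=\av{T_ip(z_i)}+O(\overline\omega+g)=\tau\av{p(z_i)}+O(\overline\omega+\sqrt g).
\]

(c) Let $f'=v$. We split the expected change of $L^2f(z)/(NH)$ over the window according to its causes. The total change is $O(L/H)$, since all $a_n$ vanish at both ends. Blocked jobs contribute $O(Lb)$. Arrivals and the linear growth together contribute
\[
\lambda L^2\,\overline{f(z-1/L)-f(z)+v(z)/L}=\tfrac12\lambda\,\overline{v'(z)}+O(1/L).
\]
For a probe with $T_i\le2\tau$, all terms of~\eqref{eq:jump} are bounded, and Taylor's formula gives
\begin{align*}
&L^2\,\E[f(z_i+\Delta_i/L)-f(z_i)\mid\mathcal G_i]\\
&\quad=-\alpha\delta L(T_i-\tau)v(z_i)+\tfrac12\Var(\min\{K,Y\})\,v'(z_i)\\
&\qquad+O\big(L(\phi(T_i)+w_i)+|T_i-\tau|+1/L\big).
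\end{align*}
This also holds for $T_i>2\tau$, because then the left side and both main terms are $O(L\phi(T_i))$. Sum over the probes, apply (b) to $v'$, and use the definition of $\rho$.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}
\begin{proposition}\label{prop:lower}
For each $N$, take any algorithm and any window with $H\ge N^3$.
\begin{enumerate}
\item[(i)] We have $\liminf N^2g>0$.
\item[(ii)] If $\lambda=\lambda^*$ and $K\le2$, then $\liminf N(g+b)>0$.
\item[(iii)] If $\lambda=\lambda^*$, $K\ge3$, $L=N^{K/(K+2)}$ and $b=O(L^{-2})$, then $\liminf L^2g\ge c_K$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Take an algorithm with throughput $\theta$ and message rate at most $\delta$. Adding $N$ probes at a suitable large time $H\ge N^3$ gives a window with $b\le\lambda-\theta+N^{-3}$ and $\av1\le\delta+N^{-3}$. By~\eqref{eq:id}, $g\le\lambda^*-\theta+O(N^{-3})$. Now apply Proposition~\ref{prop:lower}. In (iii), the condition on $b$ holds along any sequence that violates the claimed bound.
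\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(i)]
We may assume that $g\le1$ and $N$ is large. Let $F_i$ be the event that the server of probe $i$ has at least $K$ ticks in $(t_i,t_i+\tau/2]$ and that no job arrives in $[t_i+\tau-1/N,t_i+\tau+2/N]$. Its conditional probability given $\mathcal G_i$ is a constant $\pi_0>0$ that does not depend on $N$.

Let $i'$ and $i''$ be the next two probes of the same server. They exist for all but at most $2N$ indices $i$. Suppose that $F_i$ occurs, that $T_{i'}$ and $T_{i''}$ are within $1/N$ of $\tau$, and that $W_{i'}=0$. Then probe $i'$ finds the server empty, and it stays empty for at least $1/N$ time units. Lemma~\ref{lem:waste} with $j=1$ gives $w_{i''}\ge\ee^{-2\tau}/N$. Therefore
\[
\pi_0\av1\le\frac2H+2\av{\ind{|T_i-\tau|>1/N}}+\av{W_i}+\ee^{2\tau}N\av{w_i}\le\frac2H+CN^2g .
\]
The claim follows because $\av1=\delta+O(\sqrt g)$.
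\end{proof}

The other two parts rest on the next lemma. It shows that $z$ is asymptotically nonnegative, and that concentrating its distribution requires irregular probing.

\begin{lemma}\label{lem:law}
Let $\lambda=\lambda^*$, $L\le N$, $L/\sqrt N\to\infty$ and $\Gamma=O(L^{-2})$. Let $t$ be uniform on $[0,H-\tau]$ and independent of the system, and put $\hat x=(\tau L)^{-1}\int_t^{t+\tau}X(s)\,ds$.
\begin{enumerate}
\item[(a)] We have $\E\hat x=O(Ng^{1/K}/L)$, and $z(t)-\hat x\to0$ in probability.
\item[(b)] If the law of $z(t)$ converges weakly to a probability measure $\nu$, then
\[
\liminf L^2\av{\phi(T_i)}\ge D\sup_{v\in C_c^\infty(\mathbb R)}\int(v'-v^2)\,d\nu .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The assumptions imply $\varepsilon\to0$.

(a) The first claim follows from~\eqref{eq:X}. For the second, let $J=[t,t+\tau]$. For each server $n$,
\begin{equation}\label{eq:age}
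\Big|\int_J\big(a_n(s)-\tau/2\big)\,ds\Big|\le\tau\sum|T_i-\tau|,
\end{equation}
where the sum is over the intervals of that server that meet $J$. To see this, distinguish three cases. If the server is not probed in $J$, the integral is $\tau a_n(t)\le\tau(T_i-\tau)$. If its only probe in $J$ is $i$, the integral is $(t_i-t)(T_i-\tau)$. If there is a second probe $i'$, then ignoring all probes but the first changes the integrand by at most $\tau$, on a set of length at most $\tau-T_{i'}$.

By~\eqref{eq:basic}, the probability that $J$ meets any interval longer than $2\tau$ is $O(Ng)=o(1)$. Summed over all servers, the other intervals contribute $O(N\sqrt g)=o(L)$ in expectation to the right side of~\eqref{eq:age}. Thus $\hat x-\tau^{-1}\int_Jz\to0$ in probability. Lemma~\ref{lem:bal}(a) completes the proof of (a).

(b) Since $\phi$ is convex and $\phi''(\tau)=\chi$, we have
\[
L^2\phi(T)\ge yL(T-\tau)-\frac{y^2}{2\chi}-o(1),
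\]
uniformly in $T\ge0$ and bounded $y$. Take $T=T_i$ and $y=\chi\rho\,v(z_i)$, and average over the probes. Lemma~\ref{lem:bal}(b,c) gives $L^2\av{\phi(T_i)}\ge D\,\overline{v'(z)-v(z)^2}-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(ii)]
Suppose that $N(g+b)\to0$ along a subsequence. Then Lemma~\ref{lem:law} applies with $L=\min\{N,\Gamma^{-1/2}\}$. As $K\le2$, we have $Ng^{1/K}/L\le N/L^2\to0$, so the law of $z(t)$ converges to the point mass at zero. The supremum in Lemma~\ref{lem:law}(b) is then infinite, which contradicts $L^2g\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(iii)]
Pass to a subsequence along which $L^2g$ tends to its lower limit, which we may assume to be finite. Since $N/L=L^{2/K}$, Lemma~\ref{lem:law}(a) gives $\E\hat x=O(1)$. Along a further subsequence, the law of $z(t)$ therefore converges to a probability measure $\nu$ on $[0,\infty)$.

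\emph{Cost of irregular probing.}
We use Huber's characterization of Fisher information~\cite[Theorem~4.2]{Huber}. If
\[
\mathcal I(\nu)=\sup_{v\in C_c^1(\mathbb R)}\frac{(\int v'\,d\nu)^2}{\int v^2\,d\nu}
\]
is finite, then $\nu$ has an absolutely continuous density $f$ on $\mathbb R$, and $\mathcal I(\nu)=\int_{\{f>0\}}f'^2/f$. Optimizing over multiples of $v$ shows that the supremum in Lemma~\ref{lem:law}(b) equals $\mathcal I(\nu)/4$, which is thus finite. The function $\psi=\sqrt f$ then belongs to $H^1(\mathbb R)$, vanishes on $(-\infty,0]$, and satisfies $\int\psi'^2=\mathcal I(\nu)/4$. Hence
\begin{equation}\label{eq:kin}
\liminf L^2\av{\phi(T_i)}\ge D\int_0^\infty\psi'^2\,dx .
\end{equation}

\emph{Cost of holding passes.}
Fix a large $R$ and $\eta\in(0,\tau/2)$. Put
\[
p(x)=\min\{\max\{x,0\},R\}^{K-1},\qquad K'=\frac K{K-1},\qquad m_R=\int p^{K'}d\nu>0 .
\]
The average of $p(z)X/L$ over $[t,t+\tau]$ is at least $(p(z(t))-C\omega(t))^+\hat x$. Lemma~\ref{lem:law}(a) and Fatou's lemma give
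\begin{equation}\label{eq:h1}
\liminf\overline{p(z)X}/L\ge\int xp(x)\,d\nu\ge m_R .
\end{equation}

On the other hand, $\overline{p(z)X}$ is $N$ times the probe average of the integral of $p(z)$ over the first $s_{ij}$ time units of $I_i$, summed over $j$. Call $i$ \emph{regular} if $|T_i-\tau|\le\eta$ and the same server has an earlier probe, the latest of which we denote by $i^-$. Put $y_i=(N/L)s_{iK}$ for regular $i$, and $y_i=0$ otherwise. By Lemma~\ref{lem:waste},
\begin{equation}\label{eq:h2}
\av{y_i^K}\le K!\,\ee^{\tau+\eta}L^2\av{w_i}=O(1).
\end{equation}

The terms with $j<K$ contribute $O(L^{2/K-2/j})=o(1)$ to $\overline{p(z)X}/L$, by~\eqref{eq:X}. The irregular intervals contribute $O((N/L)(g+1/H))=o(1)$. In the remaining terms we replace $p(z)$ by $p(z_{i^-})$. The error is $O(\av{y_io_i})$, where $o_i=\min\{1,\inf_{I_i}\omega\}$ for regular $i$ and $o_i=0$ otherwise. Since $\av{o_i}\le2\overline\omega/\tau\to0$, this error vanishes by H\"older's inequality and~\eqref{eq:h2}. A second use of H\"older's inequality yields
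\begin{equation}\label{eq:h3}
\overline{p(z)X}/L\le\av{y_i^K}^{1/K}\,\av{\ind{y_i>0}\,p(z_{i^-})^{K'}}^{1/K'}+o(1).
\end{equation}

If $y_i>0$, then probe $l=i^-$ reported fewer than $K$ jobs. This requires $Y_l\ge1$ or $s_{lK}=T_l$. In the latter case $\phi(T_l)+w_l\ge c$, by Lemma~\ref{lem:waste}. Since $z_l$ is $\mathcal G_l$-measurable, the last average in~\eqref{eq:h3} is at most
\[
\av{(1-\ee^{-T_l})\,p(z_l)^{K'}}+O(g)=\delta q\,m_R+o(1),
\]
by~\eqref{eq:basic} and Lemma~\ref{lem:bal}(b). Comparing with~\eqref{eq:h1}, we find
\[
\liminf\av{y_i^K}\ge m_R/(\delta q)^{K-1}.
\]
Insert this in~\eqref{eq:h2}, and let $R\to\infty$ and $\eta\downarrow0$. The result is
\[
\liminf L^2\av{w_i}\ge\kappa\int_0^\infty x^K\psi^2\,dx .
\]
Adding~\eqref{eq:kin} and using~\eqref{eq:cK} gives $\liminf L^2g\ge c_K$.
\end{proof}

\section{Analysis of the cyclic scheme and further proofs}\label{sec:scheme}
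Every run is a window, so the notation of Section~\ref{sec:loss} applies to it.

\begin{proposition}\label{prop:run}
For sufficiently small $\eta$, the following estimates hold uniformly over the runs.
\begin{enumerate}
\item[(i)] If $\lambda>\lambda^*$, the periodic version has $g=O(N^{-2})$ and $\av1=\delta+O(N^{-3})$.
\item[(ii)] If $\lambda=\lambda^*$, the on-demand version has $g=O(N^{-1})$ and $b=O(N^{-3})$.
\item[(iii)] If $\lambda=\lambda^*$ and $K\ge3$, the feedback version has $g\le(c'+o(1))L^{-2}$ and $b=b_0+O(N^{-3})$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:scheme}]
The breaks change the throughput and the message rate by $O(N^{-5/2})$. A message rate of at most $\delta+x$ can be reduced to at most $\delta$ by extending every period by a fraction $x/\delta$, during which the dispatcher is inactive. This costs $O(x)$ in throughput. Parts (i) and (ii) now follow from~\eqref{eq:id} and Proposition~\ref{prop:run}.

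For (iii), choose $c_K<c'<c_0<c''$ and $b_0=c_0L^{-2}$. By~\eqref{eq:id},
\[
\alpha(\av1-\delta)=g-b+O(N^{-3})\le(c'-c_0+o(1))L^{-2}.
\]
So the message rate is below $\delta$ for large $N$, and the throughput is $\lambda^*-(c_0+o(1))L^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The value $\delta$ exists and is unique, since $\lambda^*(\cdot,K)$ is continuous and increases strictly from $0$ to $1$~\cite[Proposition~1]{BBL21}. An algorithm with the stated throughput and finite message rate $m$ has a window with $H\ge N^3$, $b=O(N^{-2})$ and $\av1\le m+N^{-3}$. Then~\eqref{eq:id} gives $\alpha(m-\delta)\ge g-O(N^{-2})$, and Proposition~\ref{prop:lower} gives the lower bounds. For the upper bounds, use~\eqref{eq:id} and Proposition~\ref{prop:run}(ii,iii), with $b_0=0$, $c'\downarrow c_K$ and no lengthening of the breaks.
\end{proof}

\subsection{Common estimates}
Call an event \emph{negligible} if its probability is smaller than every power of $1/N$. Failure of a reset is negligible, by Poisson tail bounds. A run always has $O(NH)$ probes, so $\sum_i(\phi(T_i)+w_i)=O(NH)$ on every sample path. Negligible events can therefore be ignored in Proposition~\ref{prop:run}. So can any $O(N)$ intervals of bounded length, which contribute $O(N^{-3})$ to $g$. In particular, we only need to study the probes made by rule~2, for which $T_i=t_i-t_{i-N}$.

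Rule~2 only probes servers with count $K$. After probe $l>N$, rule~1 thus requires
\[
S_l=(V_l-K+k)^+
\]
jobs. Put $S_l=0$ if the probe is never made. Let $A(J)$ be the number of retained jobs arriving in $J$, where all jobs count as retained in the first two versions.

Consider the periodic or the feedback version. Suppose that the run is active at time $t>d_i$ and that probe $i>N$ has not yet been made. Then
\begin{equation}\label{eq:late}
A([d_j,t])\le\sum_{l=j}^{i-1}S_l\qquad\text{for some }j\text{ with }N<j\le i.
\end{equation}
Indeed, let $t'\le t$ be the last time at which a job reached rule~3, or $t'=\tau$ if there is none. Let $j$ be the next probe at that time. Then $d_j>t'$, and each retained job in $(t',t]$ was assigned by rule~1 after one of the probes $j,\dots,i-1$.

When rule~2 finds an empty server, the job in hand is assigned to it at once. Hence $s_{i1}=0$ for the intervals under study. If $k=K$, each $s_{ij}$ is moreover at most the time from the start of $I_i$ to the $K$-th next arrival. Lemma~\ref{lem:waste} and $w_i\le K$ then give, for every fixed $m\ge1$,
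\begin{equation}\label{eq:wsmall}
\big\|w_i\ind{\text{probe $i$ is made by rule 2}}\big\|_m=O(N^{-2}),
\end{equation}
where $\|\xi\|_m=(\E|\xi|^m)^{1/m}$.

\subsection{Periodic and on-demand versions}
\begin{proof}[Proof of Proposition~\ref{prop:run}(i)]
Since $M(\tau)<\lambda\tau$, we can choose $\eta$ with $\mu:=M(\tau+\eta)<\lambda\tau$. Before an abort we have $T_l\le\tau+\eta$, so the $S_l$ are bounded and have conditional means at most $\mu$.

Let $R_i$ be the time for which probe $i$ is overdue while the run is active. If $R_i>x/N$, then~\eqref{eq:late} holds with $t=d_i+x/N$. For given $n=i-j$, its left side is Poisson with mean $\lambda(n\tau+x)$. Compare both sides with the midpoint between this mean and $n\mu$. The Poisson lower-tail bound and the Azuma--Hoeffding inequality give
\[
\PP(R_i>x/N)\le\sum_{n\ge0}2\ee^{-c(n+x)}\le C\ee^{-cx}.
\]
Thus an abort is negligible and $\E R_i^2=O(N^{-2})$. Without an abort, the run has $\delta NH+O(N)$ probes and all intervals have bounded length. For probes made by rule~2 we have $|T_i-\tau|\le R_i+R_{i-N}$. Now use $\phi(T)\le(T-\tau)^2/2$ and~\eqref{eq:wsmall}.
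\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}(ii)]
Since $M'(\tau)=\beta<\lambda$, we can choose $\eta$ with $\gamma:=M'(\tau-\eta)/\lambda<1$. For the analysis, let rules 1--3 continue beyond time $H$, until an abort or until probe $\lceil4\delta NH\rceil$. Let $i_*$ be the last probe made. Without an abort, this takes every server past time $H$.

For $N<l<i_*$, probe $l+1$ is triggered by the $V_l$-th arrival after $t_l$, or is made at once if $V_l=0$. Hence
\[
\lambda N(t_{l+1}-t_l)=M(T_l)-w_l+\xi_l,
\]
where the $\xi_l\ind{l<i_*}$ are martingale differences with uniformly bounded moments of each order. The spacings $t_{l+1}-t_l$ with $l<N$ equal $\tau/N$, and $t_{N+1}-t_N$ is exponential with rate $\lambda N$. As $M(\tau)=\lambda\tau$, we obtain for $N<i\le i_*$ that
\begin{align*}
T_i-\tau={}&\frac1{\lambda N}\sum_{l=\max\{i-N,N+1\}}^{i-1}\big(M(T_l)-M(\tau)-w_l+\xi_l\big)\\
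&+\ind{i\le2N}\big(t_{N+1}-t_N-\tau/N\big).
\end{align*}
In this sum $|M(T_l)-M(\tau)|\le\gamma\lambda|T_l-\tau|$, because $l<i_*$.

Fix $m\ge2$, and let $B=\max_{i>N}\|(T_i-\tau)\ind{i\le i_*}\|_m$, which is finite. Minkowski's inequality, Burkholder's inequality and~\eqref{eq:wsmall} give $B\le\gamma B+C_mN^{-1/2}$. Thus $B=O(N^{-1/2})$. By Markov's inequality, the probability of an abort is $O(N^{4-m/2})$ for every $m$, so an abort is negligible. The case $m=2$ and~\eqref{eq:wsmall} give $g=O(1/N)$. Without an abort no job is blocked after time $\tau$, so $b=O(N^{-3})$.
\end{proof}

\subsection{Feedback version}
\begin{proof}[Proof of Proposition~\ref{prop:run}(iii)]
The notation $\tO$ hides fixed powers of $\log N$. Put $\vartheta=\sqrt N/L+L/N$. Since $K\ge3$, this is bounded by a negative power of $N$ for large $N$.

Let $\Omega$ be the event that the reset succeeds and that the following two statements hold.
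\begin{itemize}
\item For every interval $J\subseteq[0,H]$, we have $\big|A(J)-(\lambda-b_0)N|J|\big|\le\ell\sqrt{1+N|J|}$.
\item For each of the sequences $V_i$, $S_i$ and $\ind{Y_i\ge1}$, the sum over any $n$ consecutive probes of rule~2 is within $\ell\sqrt n$ of the sum of the conditional means given $\mathcal G_i$.
\end{itemize}
The complement of $\Omega$ is negligible. This follows from Poisson tail bounds on a grid of mesh $1/N$, the Azuma--Hoeffding inequality, and a union bound over polynomially many cases. In Steps 1--3 we work on $\Omega$, from time $\tau$ until an abort or until just before the final probes. We show that no abort occurs when $N$ is large.

\emph{Step 1: probes are punctual.}
Before an abort $u(x_i)=\tO(1)$, so $N(d_{i+1}-d_i)=\tau+\tO(1/L)$ and $T_i\le\tau+2\eta$. Since
\[
\E(\min\{K,Y\}-1)^+=\lambda\tau-q,
\]
a small $\eta$ ensures that $\E[S_l\mid\mathcal G_l]\le\lambda\tau-q/2$. If probe $i$ is overdue by $x/N$, then~\eqref{eq:late} with $n=i-j$ implies
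\[
(\lambda-o(1))(n\tau+x)-C\ell\sqrt{1+n+x}\le n(\lambda\tau-q/2)+\ell\sqrt n .
\]
This forces $x=O(\ell^2)$. So no probe becomes overdue by $\eta$, and $t_i=d_i+O(\ell^2/N)$. By~\eqref{eq:due},
\begin{equation}\label{eq:T}
T_i=\tau+\frac{\rho}{NL}\sum_{l=i-N}^{i-1}u(x_l)+\tO(1/N)=\tau+\tO(1/L),\qquad i>N.
\end{equation}
The terms with $l<N$ may be included here because $x_l=r/L$ and $u(r/L)=O(1/L)$.

At any time, the $j$-th smallest of the $a_n$ equals $j\tau/N+\tO(1/L)$. Summing over $j$ gives
\begin{equation}\label{eq:zX}
z=X/L+\tO(N/L^2)=X/L+\tO(\vartheta).
\end{equation}

\emph{Step 2: passes are used quickly.}
Suppose that the server of probe $i$ still has count below $K$ at time $t$, after $n<N$ further probes. Rule~3 gives it priority over the servers of those $n$ probes, and rule~1 never raises a count to $K$. So each of these servers that reported fewer than $K$ jobs still provides a pass. A probe $l>N$ gives such a report whenever $Y_l\ge1$, because $s_{l1}=0$. A probe with $i<l\le N$ does so by the choice of the initial state.

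For $l>N$ we have $\PP(Y_l\ge1\mid\mathcal G_l)=q+\tO(1/L)$. It follows that
\[
X(t)\ge qn-\tO(\sqrt N).
\]
As $X=O(L)$, we get $n=O(L)=o(N)$. Each server therefore reaches count $K$ before its next turn, which excludes the third cause of an abort. Moreover $t-t_i=n\tau/N+\tO(1/N)$, so
\begin{equation}\label{eq:hold}
\frac NL(t-t_i)\le\frac{X(t)}{\delta qL}+\tO(\vartheta).
\end{equation}
For $i>N$ we thus have $s_{iK}=O(L/N)$. Also $s_{i1}=0$, and $s_{ij}=\tO(1/N)$ for $j<K$, since rule~1 finishes before the next probe. Lemma~\ref{lem:waste} and~\eqref{eq:T} give $\phi(T_i)+w_i=\tO(L^{-2})$.

\emph{Step 3: the reserve stays in range.}
Before an abort $X>0$, so no retained job is blocked. A stretch of the run with $n$ probes lasts $O((n+\ell^2)/N)$ time units. By~\eqref{eq:jump}, the change of $Z$ over that stretch is
\begin{equation}\label{eq:dZ}
-\alpha\delta\sum(T_i-\tau)+O(\ell\sqrt n)+\tO(1+nL^{-2}),
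\end{equation}
where the sum is over its probes. In particular, $z$ changes by $\tO(\vartheta)$ over any stretch with $O(N)$ probes. With~\eqref{eq:zX}, this shows that $x_l=z_i+\tO(\vartheta)$ for all terms in~\eqref{eq:T}. Since $u'=\tO(1)$ on $[x_-+h/2,x_+-h/2]$, we obtain
\begin{equation}\label{eq:ctrl}
L(T_i-\tau)=\rho\,u(z_i)+\tO(\vartheta),\qquad i>N.
\end{equation}

Suppose that $X/L$ exceeds $x_+-h$. The jumps of $z$ are $O(1/L)$. By~\eqref{eq:zX}, there is then an earlier stretch in which $z$ rises by at least $h/2$ while staying in $[x_+-3h,x_+-2h]$. Each of its $n$ probes has $L(T_i-\tau)\ge ch^{-2}$, by~\eqref{eq:ctrl}. Dividing~\eqref{eq:dZ} by $L$ and maximizing over $n$ gives
\[
\frac h2\le\frac{C\ell\sqrt n}{L}-\frac{cn}{h^2L^2}+\tO(1/L)\le C'\ell^2h^2+\tO(1/L)=o(h),
\]
a contradiction. The same argument applies at the lower boundary. Hence no abort occurs on $\Omega$.

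\emph{Step 4: the loss.}
Steps 1--3 give $b=b_0+O(N^{-3})$ and $\Gamma=\tO(L^{-2})$. Lemma~\ref{lem:bal} thus applies with $\varepsilon=\tO(\vartheta)$. Let $v$ be a smooth function on $\mathbb R$ that agrees with $u$ on $[x_-+h/2,x_+-h/2]$ and has $|v|,|v'|,|v''|=\tO(1)$. Let $p(x)=\min\{|x|,x_+\}^K$. By linearity, the errors in Lemma~\ref{lem:bal} for $v$, $v^2$ and $p$ are $o(1)$. The complement of $\Omega$, the time interval $[0,\tau]$, and the first $2N$ and last $N$ probes contribute $o(1)$ to all averages below.

By~\eqref{eq:ctrl} and Lemma~\ref{lem:bal}(b,c), we have $\overline{v'(z)}=2\,\overline{v(z)^2}+o(1)$. Expanding $\phi$ around $\tau$ therefore gives
\begin{equation}\label{eq:cost1}
L^2\av{\phi(T_i)}=\tfrac12\chi\rho^2\av{v(z_i)^2}+o(1)=D\,\overline{v'(z)-v(z)^2}+o(1).
\end{equation}

Next let $i>N$. If $Y_i=0$, then probe $i$ reports $K$ jobs and $w_{i+N}=0$. Otherwise we use~\eqref{eq:hold}, in which $X(t)/L=z_i+\tO(\vartheta)$. Lemma~\ref{lem:waste} and the identity $L^2(L/N)^K=1$ yield
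\[
L^2w_{i+N}\le\ind{Y_i\ge1}\frac{\ee^{-\tau}}{K!}\,\frac{p(z_i)}{(\delta q)^K}+\tO(\vartheta).
\]
Averaging, conditioning on $\mathcal G_i$ and using Lemma~\ref{lem:bal}(b), we get
\begin{equation}\label{eq:cost2}
L^2\av{w_i}\le\kappa\,\overline{p(z)}+o(1).
\end{equation}
On $\Omega$ we have $z(t)\in[x_-+h/2,x_+-h/2]$ for $\tau\le t<H$. Adding~\eqref{eq:cost1} and~\eqref{eq:cost2} and applying~\eqref{eq:ric} gives $L^2g\le c'+o(1)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For identical exponential servers, we determined the order of the smallest shortfall from the throughput bound of~\cite{BBL21}, for every queue limit and every fixed $\lambda\ge\lambda^*$. At critical load with $K\ge3$ we also found the leading constant. It is approached by probing cyclically, filling servers to $K-1$ at once, and keeping their last positions as a reserve that steers the probing speed.

The leading constants in overload, and at critical load with $K\le2$, remain open. The bound of~\cite{BBL21} also covers unequal server speeds, which we have not treated. Finally, our schemes use the freedom to probe at arrival instants and to meet the budget only on average. It would be of interest to find the optimal shortfall when replies are delayed, or when a minimum spacing between probes is imposed.

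\appendix
\section{Proof of Lemma~\ref{lem:u}}\label{app}
The infimum in~\eqref{eq:cK} is unchanged if it is restricted to $C_c^\infty(0,\infty)$. Hence there are $0<y_-<y_+$ such that the lowest Dirichlet eigenvalue $c_1$ of $-D\,d^2/dx^2+\kappa x^K$ on $[y_-,y_+]$ is below $c'$. Its eigenfunction $\psi$ is positive in the interior and has simple zeros at both ends. Thus $u_0=-\psi'/\psi$ runs from $-\infty$ to $+\infty$ and solves
\[
u_0'=F_0(x,u_0),\qquad F_0(x,u)=u^2+(c_1-\kappa x^K)/D .
\]

Choose $R$ so large that $2/\sqrt R<\min\{y_-,1\}$, and that $F_0(x,u)\ge|u|^{3/2}$ whenever $|u|\ge R$ and $0\le x\le y_++1$. Then $\{|u_0|\le R\}$ is a compact interval. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $[-R,R]$ and zero outside $[-2R,2R]$. Put
\[
F(x,u)=\zeta(u)F_0(x,u)+(1-\zeta(u))|u|^{3/2}.
\]
Let $u$ be the maximal solution of $u'=F(x,u)$ that agrees with $u_0$ on $\{|u_0|\le R\}$.

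Since $F\ge|u|^{3/2}$ for $|u|\ge R$, this solution blows up within distance $2/\sqrt R$ on either side of that interval, at points $0<x_-<x_+<y_++1$. The inequality $F\le F_0$ gives~\eqref{eq:ric}. Near $x_-$ and $x_+$ we have $u'=|u|^{3/2}$, and integrating this equation gives the stated formulas. \qed

\end{document}
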